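# "Coin-free" primal-dual and parallel black-box methods: a nearly linear lower bound on the number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic ("coin-free") black-box methods for minimizing the sum of two 1-Lipschitz convex functions over the unit ball of $\mathbf R^n$. In one phase, a method makes up to $K$ adaptive queries to one of the summands. A query may return derivatives of all orders or the exact solution of a proximal subproblem. We prove that if $n\ge 32\ln(4Kn)$ and $\varepsilon\le n^{-3}$, then accuracy $\varepsilon$ requires $\Omega(n\ln(1/\varepsilon)/\ln(Kn))$ phases. Sequential cutting planes are therefore optimal up to a factor $O(\ln(Kn))$.

For $\varepsilon\le n^{-4}$, this raises the exponent $1/3$ in Nemirovski's 1994 lower bound for deterministic parallel methods to its optimal value $1$. The same bound holds for deterministic interior-point methods with black-box access to a self-concordant barrier and its Legendre transformation, on barriers whose parameter is polynomial in $1/\varepsilon$. We also show that deterministic parallel methods cannot beat the subgradient and fast gradient rates during the first $\Omega(n/\ln(Kn))$ rounds. This separates them polynomially from randomized methods.

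**Key words.** convex optimization, information-based complexity, parallel methods, decomposition, self-concordant barriers, Legendre transformation

**AMS subject classifications.** 90C25, 90C51, 90C60, 65Y05, 68Q17

## 1. Introduction

Consider a convex program in $n$ variables,
$$c_*=\inf\{\langle c,x\rangle:\ Ax\in\operatorname{Dom}\Phi\},\tag{1.1}$$
in the setting that Nemirovski and Tunçel [14] call the Complete Formulation Case. Here $\Phi$ is a $\vartheta$-self-concordant barrier, and both $\Phi$ and its Legendre transformation $\Phi_*$ can be evaluated. There are two classical iteration counts to compare:

1. the path-following and potential-reduction methods of [14] take $O(\sqrt\vartheta)$ iterations per digit of accuracy;
2. cutting-plane methods, which need only first-order information, take $O(n)$ iterations per digit [15].

When $\vartheta\gg n^2$, the first count is the worse one. Yet the feasible set always has a barrier with parameter $O(n)$ [17], so $O(\sqrt n)$ iterations per digit suffice in principle. For explicitly given linear and semidefinite programs, this has been achieved up to logarithmic factors [11, 19]. One may hope to achieve it from $\Phi$ and $\Phi_*$ alone by spending more on an iteration, for instance by evaluating both functions and their derivatives at polynomially many points.

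A barrier-free form of this question is older. Nemirovski [13] asked how much the complexity $\Theta(n\ln(1/\varepsilon))$ of minimizing a convex function $f:[-1,1]^n\to[0,1]$ can be reduced by making $K$ queries at a time. He proved a lower bound of order
$$\left(\frac{n}{\ln(2Kn)}\right)^{1/3}\ln\frac1\varepsilon ,\tag{1.2}$$
which leaves room for an acceleration by a factor of about $n^{2/3}$.

We show that, for deterministic methods and polynomially small $\varepsilon$, the acceleration is at most logarithmic in both settings. Both results follow from a single lower bound in a model that is more generous to the method.

> **Two-Block Case.** The objective is $u_++u_-$, where $u_+$ and $u_-$ are convex and 1-Lipschitz. The method works in phases, alternating between the summands. Within a phase it may make $K$ *sequential* queries to the current summand, including exact solutions of strongly convex subproblems. Only the number of phases is counted.

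Our results, all for deterministic methods, are the following.

* If $n\ge32\ln(4Kn)$ and $\varepsilon\le n^{-3}$, then minimization over the unit ball in the Two-Block Case takes more than
$$\frac{n\ln(1/\varepsilon)}{200\ln(4Kn)}\tag{1.3}$$
phases (Theorem 3.2).
* If $n\ge32\ln(8Kn)$ and $\varepsilon\le n^{-4}$, the exponent $1/3$ in (1.2) can be replaced by $1$ (Corollary 3.3).
* If $n\ge32\ln(8Kn)$ and $\varepsilon\le n^{-3}$, a bound of the order (1.3) holds for (1.1), with $n+2$ variables and $\vartheta=O(\varepsilon^{-16})$ (Theorem 6.1). In particular, $\Omega(n)$ iterations can be necessary when $K$, $\vartheta$ and $1/\varepsilon$ are all polynomial in $n$.
* If $N\le n/(512\ln(4Kn))$, then $N-1$ rounds of $K$ parallel queries leave a worst-case error $\Omega(N^{-1/2})$ for Lipschitz objectives and $\Omega(N^{-2})$ for smooth ones (Theorem 7.1).

The usual hard instance for parallel methods is a maximum of linear forms that are discovered one at a time. It is of no use once exact subproblems are allowed, because one such subproblem can reveal all the forms. Instead, we let a quadratic model of each summand move along a hidden primal-dual path. A query is answered by a convex function that respects all earlier answers and otherwise follows the model. The main observation is that each new answer commits us only to convex combinations of old commitments with *one* new point and *one* new tangent plane of the model. The remainder of the path can be kept almost orthogonal to these few vectors.

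Bounds related to (1.2) were obtained for randomized methods and other geometries in [2, 7]. To our knowledge, the best previous lower bound at polynomially small accuracy is $\widetilde\Omega(\sqrt n)$, due to Bubeck, Jiang, Lee, Li and Sidford [5]. It also covers randomized methods. The bound $\Omega(n/\ln n)$ for parallel submodular minimization [6] uses exponentially small accuracy, so it gives no comparable bound per digit. A separation between deterministic and randomized methods is known in nonsmooth *nonconvex* optimization [10].

Several ingredients come from earlier work. Resisting oracles go back to [15], and their description by interpolation conditions is in the spirit of [8]. Splitting a chain into its even and odd links appears in [1, 20]. The fact that polynomially many points miss most directions underlies [3] and the "wall" of [5], a version of which we use in Section 7. We also use pessimistic estimators [18] and local smoothing [9].

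Section 2 lists the facts from convex analysis that we need. Section 3 defines the model and states the main theorem. Section 4 builds the hidden path, and Section 5 completes the proof. Sections 6 and 7 treat interior-point methods and low accuracy, respectively. Section 8 discusses consequences and limitations.

## 2. Preliminaries on convex functions

### 2.1. Notation

The Euclidean norm is $|\cdot|$, and $O(1)$ denotes a positive absolute constant. We write $\mathcal U$ for the family of convex 1-Lipschitz functions on $\mathbf R^n$.

A *triple* of a convex function $g$ is $d=(p,\xi,h)$ with $h=g(p)$ and $\xi\in\partial g(p)$. The associated *cut* is the affine minorant
$$\ell_d(x)=h+\langle\xi,x-p\rangle .$$
For a compact set $\mathcal D$ of triples we put $L_{\mathcal D}=\max_{d\in\mathcal D}\ell_d$. We use the conventions $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

A *local query* at $x$ returns the germ of a function at $x$. In particular, it returns the value, all subgradients, and all derivatives that exist.

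### 2.2. Basic facts

The first three facts are standard; see [4].

**CV.I.** [Interpolation] Let $\mathcal D$ be a nonempty compact set of triples of some $g\in\mathcal U$. Then $L_{\mathcal D}\in\mathcal U$, $L_{\mathcal D}\le g$, and every member of $\mathcal D$ is a triple of $L_{\mathcal D}$.

**CV.II.** [Maxima] If $g_1,g_2$ are finite convex functions, then every cut of $\max\{g_1,g_2\}$ is a convex combination of a cut of $g_1$ and a cut of $g_2$.

**CV.III.** [Moreau envelope] Let $g$ be convex and $M$-Lipschitz, let $\eta>0$, and put
$$g^\eta(x)=\min_p\Big\{g(p)+\frac{|x-p|^2}{2\eta}\Big\}.$$
This function is convex and $M$-Lipschitz, its gradient is $\eta^{-1}$-Lipschitz, and $g-\eta M^2/2\le g^\eta\le g$.

For each $x$ there is exactly one triple $d_g(x)=(p,\xi,h)$ of $g$ with $x=p+\eta\xi$. Both $p$ and $\eta\xi$ are 1-Lipschitz functions of $x$, and
$$g^\eta(x)=h+\eta|\xi|^2/2.\tag{2.1}$$
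Consequently, if $d_g(x)$ is also a triple of a convex function $\bar g$, then $\bar g^{\,\eta}(x)=g^\eta(x)$.

**CV.IV.** [Random signs] Let $e_1,\dots,e_m\in\mathbf R^n$ be orthonormal, with $m\ge n/2$. Let $v=m^{-1/2}\sum_i\pm e_i$, with independent uniform signs. Then $|v|=1$, and $\cosh t\le e^{t^2/2}$ gives
$$\mathbf E\,e^{\langle w,v\rangle}\le e^{|w|^2/n}\qquad\text{for all } w\in\mathbf R^n.\tag{2.2}$$

## 3. Probes, methods and the lower bound

### 3.1. The setup

Fix $\rho>0$. For $x\in\mathbf R^n$, let $B_x$ be the closed ball of radius $\rho/(1+|x|)$ centered at $x$.

**Definition 3.1.** A *$(K,\rho)$-probe* is a map $\Pi$ from $\mathcal U$ to an arbitrary set, with the following property. For every $u\in\mathcal U$ there is a set $S$ of at most $K$ points such that $\Pi(\bar u)=\Pi(u)$ whenever $\bar u\in\mathcal U$ coincides with $u$ on $\bigcup_{x\in S}B_x$. We call $S$ a *certificate* of the answer $\Pi(u)$.

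The definition restricts only the verification of an answer, not the work needed to find it. The following examples are valid for every $\rho>0$.

1. A local query at a given point is a $(1,\rho)$-probe.
2. Let $\psi$ be a known proper, closed, strongly convex function. The minimizer of $u+\psi$, together with the germ of $u$ there, is a $(1,\rho)$-probe, because a local minimizer of a convex function is global. This covers proximal maps in any Euclidean metric. It also covers the value and gradient of the Legendre transformation of $u+\psi$.
3. A sequence of at most $K$ one-point probes, each chosen deterministically from the earlier answers, is a $(K,\rho)$-probe. The union of the certificates certifies the whole sequence.

A *$(T,K,\rho)$-method* acts on a pair $u_+,u_-\in\mathcal U$ as follows. In phase $k=1,\dots,T$, it chooses a $(K,\rho)$-probe as a function of the earlier answers. It receives the value of this probe on $u_s$, where $s=(-1)^k$. Finally, it outputs a point $\hat x\in\mathbf R^n$ as a function of all the answers. Computation and memory are unrestricted.

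### 3.2. The main result

**Theorem 3.2.** *Let $K\ge1$, $n\ge32\ln(4Kn)$, $0<\varepsilon\le n^{-3}$, and*
$$T\le\frac{n\ln(1/\varepsilon)}{200\ln(4Kn)}.\tag{3.1}$$
*For every $(T,K,\varepsilon^3)$-method there are $u_+,u_-\in\mathcal U$ such that $f=u_++u_-$ satisfies*
$$f(\hat x)-\min_{|x|\le1}f(x)\ge2\varepsilon .$$

**Remark 3.1.** The center of gravity method reaches accuracy $\varepsilon$ in $O(n\ln(1/\varepsilon))$ phases, with one first-order query per phase [15]. Thus (3.1) is sharp up to a factor $O(\ln(Kn))$.

The proof occupies Sections 4 and 5. We first deduce the bound for parallel methods. A *$K$-parallel method* is a deterministic method that makes at most $K$ simultaneous local queries to the objective in each round.

**Corollary 3.3.** *Let $n\ge32\ln(8Kn)$ and $0<\varepsilon\le n^{-4}$. A $K$-parallel method that minimizes every continuous convex function $[-1,1]^n\to[0,1]$ within accuracy $\varepsilon$ needs, in the worst case, more than*
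$$\frac{n\ln(1/\varepsilon)}{600\ln(8Kn)}$$
*rounds.*

*Proof.* For $f=u_++u_-$, the function $\bar f=(f-f(0)+2\sqrt n)/(4\sqrt n)$ maps the cube into $[0,1]$. A round of queries to $\bar f$ is simulated by two phases, each with at most $K+1\le2K$ points, the extra point being the origin.

Apply Theorem 3.2 with $2K$ in place of $K$ and with accuracy $\varepsilon'=n\varepsilon\le n^{-3}$. Since $\ln(1/\varepsilon')\ge\frac34\ln(1/\varepsilon)$, a method with at most the stated number of rounds satisfies (3.1). The cube contains the unit ball, so on some $\bar f$ the error is at least $2\varepsilon'/(4\sqrt n)>\varepsilon$. ∎

## 4. The hidden primal-dual path

In Sections 4 and 5, the assumptions of Theorem 3.2 are in force. Put
$$\lambda=\ln(4Kn),\quad \kappa=\frac{16\lambda}{n}\le\frac12,\quad\beta=1-\kappa,\quad\alpha_j=\kappa\beta^{j-1}\ \ (j\ge1),\quad W=\Big\lfloor\frac n2\Big\rfloor .$$
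Then
$$\sum_{j\ge1}\alpha_j=1,\qquad\sum_{j>k}\alpha_j=\frac{\alpha_{k+1}}\kappa,\qquad\sum_{j>k}\alpha_j^2\le\frac{\alpha_{k+1}^2}\kappa,\qquad\frac{\beta^W}{\kappa^2}\le10^{-3}.\tag{4.1}$$
For the last inequality, note that $W\ge n/4$ gives $\beta^W\le e^{-4\lambda}\le(4n)^{-4}$, while $\kappa\ge16/n$.

### 4.1. Directions

Consider the following game. At step $k=1,2,\dots$ we choose a unit vector $v_k$. An opponent then names at most $2K$ *tests*. A test consists of a vector $w\in\mathbf R^n$ and a sequence of signs $(\sigma_j)_{j>k}$.

**Lemma 4.1.** *We can play so that*

(i) *$\langle v_l,v_j\rangle=0$ whenever $0<j-l\le W$;*

(ii) *every test named at step $k$ satisfies*
$$\sum_{j>k}\sigma_j\alpha_j\langle w,v_j\rangle\le0.501\,\alpha_{k+1}|w|.$$

*Proof.* We may assume that all test vectors have unit length. For a test named at step $k$, put $t=4\lambda/\alpha_{k+1}$ and
$$M_j=\exp\Big\{\sum_{k<l\le j}\big(t\sigma_l\alpha_l\langle w,v_l\rangle-t^2\alpha_l^2/n\big)\Big\},\qquad j\ge k.$$
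Let $V_j$ be the sum of $(1-1/n)^{j-k}M_j$ over all tests named at steps $k\le j$. Thus $V_0=0$.

At step $j+1$, the orthogonal complement of the last $\min\{j,W\}$ chosen vectors has dimension at least $n/2$. If $v_{j+1}$ is drawn from this subspace as in CV.IV, then $\mathbf EM_{j+1}\le M_j$ for every existing test. Hence some outcome makes the total contribution of these tests to $V_{j+1}$ at most $(1-1/n)V_j$. We choose such an outcome, which ensures (i).

Each new test contributes $1$, so $V_{j+1}\le(1-1/n)V_j+2K$. By induction, $V_j\le2Kn$ for all $j$.

Consider a test named at step $k$. Since $(1-1/n)^W\ge1/2$, we have $M_{k+W}\le4Kn=e^\lambda$. By (4.1), $\sum_{l>k}t^2\alpha_l^2/n\le16\lambda^2/(n\kappa)=\lambda$. Therefore
$$\sum_{k<l\le k+W}\sigma_l\alpha_l\langle w,v_l\rangle\le\frac{2\lambda}t=\frac{\alpha_{k+1}}2 .$$
The remaining terms add at most $\alpha_{k+1}\beta^W/\kappa\le10^{-3}\alpha_{k+1}$. ∎

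### 4.2. Path and quadratic models

Given the directions, define
$$y_k=\sum_{j\le k}\alpha_jv_j,\qquad z_k=-\sum_{j\le k}(-1)^j\alpha_jv_j,\qquad I_k=\sum_{j\le k}\langle\bar z_j,\alpha_jv_j\rangle ,$$
where $\bar z_j=(z_{j-1}+z_j)/2$. These sequences converge, and we denote their limits by $y_*$, $z_*$ and $I_*$. All of $y_k,z_k,y_*,z_*$ lie in the unit ball.

The model used in phase $k$ is
$$q_k(x)=s\big(I_k+\langle z_k,x-y_k\rangle\big)+\tfrac12|x-y_k|^2,\qquad s=(-1)^k.\tag{4.2}$$
It depends only on $v_1,\dots,v_k$. Its minimizer $y_k-sz_k$ has norm at most $2$.

### 4.3. Two measures of a triple

For a sign $s$ and a triple $d=(p,\xi,h)$, put
$$C_s(d)=h+\langle\xi,y_*-p\rangle-sI_*,\qquad H_s(d)=h+s\langle z_*,y_*-p\rangle-sI_* .\tag{4.3}$$
Both quantities refer to the affine function $x\mapsto s(I_*+\langle z_*,x-y_*\rangle)$. The number $C_s(d)$ is the excess of the cut $\ell_d$ over this function at $y_*$. The number $H_s(d)$ is the height of the point $(p,h)$ above its graph.

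The two affine functions, for $s=\pm1$, add up to zero. We will keep $C_s$ negative and $H_s$ positive on everything the method learns. The objective can then be negative at $y_*$, although it is positive wherever the method has evaluated it.

**Lemma 4.2.** *Let the directions be chosen as in Lemma 4.1. Let $s=(-1)^k$, and let $d$ be the triple of $q_k$ at $y_k+w$.*

(i) *If $w$ with the signs $\sigma_j=1$ is named at step $k$, then $C_s(d)\le-\alpha_{k+1}^2/10$.*

(ii) *If $w$ with the signs $\sigma_j=(-1)^{j-k-1}$ is named at step $k$, then $H_s(d)\ge\alpha_{k+1}^2/10$.*

*Proof.* Write $\alpha=\alpha_{k+1}$, and let $d^0=(y_k,sz_k,sI_k)$ be the triple of $q_k$ at $y_k$. By the definition of $I_k$,
$$C_s(d^0)=-s\sum_{j>k}\langle\bar z_j-z_k,\alpha_jv_j\rangle,\qquad H_s(d^0)=s\sum_{j>k}\langle z_*-\bar z_j,\alpha_jv_j\rangle .$$
Here
$$\bar z_j-z_k=-\tfrac12(-1)^j\alpha_jv_j-\sum_{k<l<j}(-1)^l\alpha_lv_l,\qquad z_*-\bar z_j=-\tfrac12(-1)^j\alpha_jv_j-\sum_{l>j}(-1)^l\alpha_lv_l .$$
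The diagonal terms contribute $-D/2$ to $C_s(d^0)$ and $D/2$ to $H_s(d^0)$, where
$$D=\sum_{j>k}(-1)^{j-k-1}\alpha_j^2=\frac{\alpha^2}{1+\beta^2}\ge\frac{\alpha^2}2 .$$
By Lemma 4.1(i) and (4.1), the off-diagonal terms of either sum have total absolute value at most
$$\sum_{l>k}\ \sum_{j>l+W}\alpha_l\alpha_j\le\frac{\beta^W}\kappa\sum_{l>k}\alpha_l^2\le10^{-3}\alpha^2 .$$
Thus $C_s(d^0)\le-0.249\alpha^2$ and $H_s(d^0)\ge0.249\alpha^2$.

Substituting (4.2) into (4.3) gives
$$C_s(d)=C_s(d^0)+\langle w,y_*-y_k\rangle-\tfrac12|w|^2,$$
$$H_s(d)=H_s(d^0)-\langle w,s(z_*-z_k)\rangle+\tfrac12|w|^2 .$$
Note that $y_*-y_k=\sum_{j>k}\alpha_jv_j$ and $s(z_*-z_k)=\sum_{j>k}(-1)^{j-k-1}\alpha_jv_j$. In each case, Lemma 4.1(ii) bounds the relevant inner product by $0.501\alpha|w|$. Since $0.501\alpha|w|-\frac12|w|^2\le0.126\alpha^2$, both claims follow. ∎

## 5. How to answer a probe

### 5.1. One phase

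The model $q_k$ need not agree with the earlier answers. The following lemma repairs this.

**Lemma 5.1.** *Let $\mathcal D$ be a compact, possibly empty, set of triples of a function from $\mathcal U$. Let $q(x)=\frac12|x-o|^2+\mathrm{const}$, with $|o|\le2$. Then there is $g\in\mathcal U$ such that:*

(i) *every member of $\mathcal D$ is a triple of $g$;*

(ii) *for every triple $d=(p,\xi,h)$ of $g$, there are points $a,b\in\mathbf R^n$ such that, for all $y\in\mathbf R^n$ and all $|\zeta|\le1$,*
$$\ell_d(y)\le\max\big\{L_{\mathcal D}(y),\ q(a)+\langle q'(a),y-a\rangle\big\},\tag{5.1}$$
$$h-\langle\zeta,p\rangle\ge\min\Big\{\min_{(\bar p,\bar\xi,\bar h)\in\mathcal D}\big[\bar h-\langle\zeta,\bar p\rangle\big],\ q(b)-\langle\zeta,b\rangle\Big\}.\tag{5.2}$$

**Remark 5.1.** What matters is that $a$ and $b$ do not depend on $y$ and $\zeta$. We will take $y=y_*$ and $\zeta=sz_*$, which are not yet determined when $a$ and $b$ are selected.

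*Proof of Lemma 5.1.* Let $Q\subset\mathbf R^n\times\mathbf R$ be the convex hull of the points $(\bar p,\bar h)$ coming from $\mathcal D$ and the points $(x,q(x))$ with $|x|\le3$. This set is compact. Put
$$U(x)=\min_{(p',h')\in Q}\big\{h'+|x-p'|\big\},\qquad g=\max\{L_{\mathcal D},U\}.$$
Both $U$ and $g$ belong to $\mathcal U$, and $U\le q$ on the ball $|x|\le3$.

(i): Let $(\bar p,\bar\xi,\bar h)\in\mathcal D$. Then $U(\bar p)\le\bar h$, and $L_{\mathcal D}(\bar p)=\bar h$ by CV.I. Hence $g(\bar p)=\bar h$. Since $g$ dominates the cut of this triple, $\bar\xi\in\partial g(\bar p)$.

(ii): By CV.II, $\ell_d$ is a convex combination of a cut of $L_{\mathcal D}$ and a cut $\ell$ of $U$. If $\mathcal D$ is empty, then simply $\ell_d=\ell$. Let $\xi'$ be the slope of $\ell$, and put $a=o+\xi'$. Then $|a|\le3$, so $\ell(a)\le U(a)\le q(a)$. Also $q'(a)=\xi'$. Thus $\ell$ lies below the tangent to $q$ at $a$, which proves (5.1).

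Next, choose $(p',h')\in Q$ with $U(p)=h'+|p-p'|$. Since $h\ge U(p)$,
$$h-\langle\zeta,p\rangle\ge h'-\langle\zeta,p'\rangle\qquad\text{for all }|\zeta|\le1 .$$
Write $(p',h')$ as a convex combination of points coming from $\mathcal D$ and points on the graph of $q$. Merge the latter into their weighted average $(b,h_b)$. By convexity, $h_b\ge q(b)$. If their total weight is zero, take $b=0$. This proves (5.2). ∎

### 5.2. Proof of Theorem 3.2

Put $\eta=\varepsilon$ and $\rho=\varepsilon^3$. Append two phases to the method, in which it queries the two summands at $\hat x$. We use $\{\hat x\}$ as the certificate in these phases.

We first record two numerical facts. We have $\beta\ge\max\{1/2,e^{-2\kappa}\}$, and (3.1) gives $4\kappa T\le\frac13\ln(1/\varepsilon)$. Since $n^{-2}\ge\varepsilon^{2/3}$, it follows that for $k\le T+2$,
$$\frac{\alpha_{k+1}^2}{10}\ge\frac{\kappa^2\beta^4\beta^{2T}}{10}\ge\frac{1.6\lambda^2}{n^2}\,\varepsilon^{1/3}\ge2\varepsilon.\tag{5.3}$$
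Also $T\varepsilon\le\varepsilon^{2/3}\ln(1/\varepsilon)/200\le1/200$, whence
$$4(T+2)\varepsilon^2\le\varepsilon.\tag{5.4}$$

**The resisting oracle.** We maintain compact sets of triples $\mathcal D_+$ and $\mathcal D_-$, initially empty. In phase $k=1,\dots,T+2$, with $s=(-1)^k$, we proceed as follows.

1. Choose $v_k$ by Lemma 4.1. Apply Lemma 5.1 to $\mathcal D_s$ and $q_k$, obtaining a function $g_k$.
2. Let $\Pi_k$ be the probe selected by the method. Answer $\Pi_k(g_k^\eta)$, and let $S_k$ be a certificate of this answer.
3. For each $x\in S_k$, let $a,b$ be the points given by Lemma 5.1(ii) for the triple $d_{g_k}(x)$. Name two tests: $a-y_k$ with the signs of Lemma 4.2(i), and $b-y_k$ with the signs of Lemma 4.2(ii).
4. Add to $\mathcal D_s$ all triples $d_{g_k}(x')$ with $x'\in\bigcup_{x\in S_k}B_x$.

At most $2K$ tests are named in a phase. By CV.III and Lemma 5.1(i), the enlarged $\mathcal D_s$ is a compact set of triples of $g_k$, so the construction can continue. After the last phase, we keep choosing directions by Lemma 4.1, with no further tests. This determines $y_*$, $z_*$ and $I_*$.

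**The instance.** Using the final sets $\mathcal D_s$, put
$$u_s=(L_{\mathcal D_s})^\eta\in\mathcal U.$$
By CV.I and CV.III, for $s=(-1)^k$ the function $u_s$ coincides with $g_k^\eta$ on $\bigcup_{x\in S_k}B_x$. Hence $\Pi_k(u_s)=\Pi_k(g_k^\eta)$. The method is deterministic, so on the fixed pair $(u_+,u_-)$ it selects the same probes, receives the same answers, and outputs the same $\hat x$.

**The invariant.** We claim that, for both signs $s$, every triple $d$ present in $\mathcal D_s$ after phase $k$ satisfies
$$C_s(d)\le-2\varepsilon+4k\varepsilon^2,\qquad H_s(d)\ge2\varepsilon-4k\varepsilon^2.\tag{5.5}$$
This is vacuous for $k=0$. Assume it for $k-1$. Let $s=(-1)^k$, $x\in S_k$, and $d=d_{g_k}(x)=(p,\xi,h)$.

By (5.1) with $y=y_*$, the number $C_s(d)$ is at most the maximum of $C_s$ over the old triples and the triple of $q_k$ at $a$. By (5.2) with $\zeta=sz_*$, the number $H_s(d)$ is at least the minimum of $H_s$ over the old triples and the triple of $q_k$ at $b$. Lemma 4.2 and (5.3) therefore show that $d$ satisfies (5.5) with $k-1$ in place of $k$.

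Now let $x'\in B_x$ and $d'=d_{g_k}(x')=(p',\xi',h')$. With $r=\rho/(1+|x|)$, CV.III gives
$$|p'-p|\le r,\qquad|h'-h|\le r,\qquad|\xi'-\xi|\le r/\eta,\qquad|y_*-p|\le2+|x| .$$
Hence $|H_s(d')-H_s(d)|\le2r\le4\varepsilon^2$, and
$$C_s(d')-C_s(d)=(h'-h)+\langle\xi',p-p'\rangle+\langle\xi'-\xi,y_*-p\rangle\le2\rho+\frac{2\rho}\eta\le4\varepsilon^2 .$$
This proves (5.5).

**The error.** By (5.4) and (5.5), we have $C_s\le-\varepsilon$ and $H_s\ge\varepsilon$ on the final set $\mathcal D_s$. The first inequality gives
$$u_s(y_*)\le L_{\mathcal D_s}(y_*)\le sI_*-\varepsilon .$$
Summing over $s$, we get $f(y_*)\le-2\varepsilon$.

Because of the two appended phases, each $\mathcal D_s$ contains a triple $(p,\xi,h)$ with $\hat x=p+\eta\xi$. By (2.1), the inequality $H_s\ge\varepsilon$, and $|\hat x-p|\le\eta=\varepsilon$,
$$u_s(\hat x)\ge h\ge\varepsilon+s\big(I_*+\langle z_*,p-y_*\rangle\big)\ge s\big(I_*+\langle z_*,\hat x-y_*\rangle\big).$$
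Summing over $s$, we get $f(\hat x)\ge0$. Since $|y_*|\le1$, the theorem is proved. ∎

## 6. Primal-dual interior-point methods

We return to (1.1). Recall from [17] that a $\vartheta$-self-concordant barrier is a convex $C^3$ function $\Phi$ on an open convex set which tends to $+\infty$ at the boundary and satisfies
$$|\Phi'''[h,h,h]|\le2\,\Phi''[h,h]^{3/2},\qquad\Phi'[h]^2\le\vartheta\,\Phi''[h,h].$$
Sums of such barriers are again such barriers, and their parameters add.

A *black-box primal-dual method of width $K$* is a deterministic method that knows $A$, $c$ and $\vartheta$. In each iteration it selects up to $K$ points and receives, at each of them, the germ of $\Phi$ or of $\Phi_*$, as it chooses. Between iterations it may perform any computation. For example, a centering or path-tracing step of [14], or an evaluation of the proximity measure of [14], takes $O(1)$ iterations of width $O(1)$.

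**Theorem 6.1.** *Let $n\ge32\ln(8Kn)$ and $0<\varepsilon\le n^{-3}$. There are fixed data $A:\mathbf R^{n+2}\to\mathbf R^{2n+2}$ and $c\in\mathbf R^{n+2}$, and a family of $C^\infty$ self-concordant barriers $\Phi$ with a common parameter $\vartheta\le O(1)\varepsilon^{-16}$, such that:*

(i) *the feasible set of (1.1) contains a fixed open unit ball and has diameter $O(1)$;*

(ii) *the Newton decrement of $\Phi(A\,\cdot)+0.1\langle c,\cdot\rangle$ at a fixed feasible point is at most $0.1$;*

(iii) *every black-box primal-dual method of width $K$ that makes at most*
$$\frac{n\ln(1/\varepsilon)}{400\ln(8Kn)}$$
*iterations fails, on some barrier of the family, to output a feasible point with objective value at most $c_*+\varepsilon$.*

**Remark 6.1.** By (i) and (ii), the difficulty lies neither in rounding the feasible set nor in finding the central path. Taking $\varepsilon=n^{-3}$, we see that no method of polynomial width has a general iteration bound $n^{1-\delta}\operatorname{polylog}(n\vartheta/\varepsilon)$ with a fixed $\delta>0$.

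*Proof of Theorem 6.1.* **Smoothing.** Put $r=\varepsilon^3/4$. Fix a $C^\infty$ probability density supported in $[-1,1]$, rescale it to $[-r/\sqrt n,\,r/\sqrt n]$, and let $\varphi$ be the product of $n$ copies. Then $\varphi$ is supported in the ball of radius $r$, and
$$\int|\varphi''[h,h]|\le O(1)\,nr^{-2}\|h\|_1^2\le O(1)\,n^2r^{-2}|h|^2 .$$
For $u\in\mathcal U$, set
$$\tilde u(x)=(u*\varphi)(x)-u(0)+\tfrac\varepsilon4|x|^2 .$$
We have $|u*\varphi-u|\le r$, and $|\tilde u|\le3$ on the ball $|x|\le2$. Since $u$ is 1-Lipschitz, $|\tilde u'''[h,h,h]|\le O(1)n^2r^{-2}|h|^3$. Also $\tilde u''[h,h]\ge\frac\varepsilon2|h|^2$. Hence
$$|\tilde u'''[h,h,h]|\le\Gamma\,\tilde u''[h,h]\,|h|\tag{6.1}$$
with a number $\Gamma=O(1)n^2\varepsilon^{-7}\ge10^3$ that does not depend on $u$.

**The barrier.** On the set $\{|x|<2,\ \tau>\tilde u(x)\}$, let
$$\Theta(x,\tau)=-\ln(\tau-\tilde u(x))-\Gamma^2\ln(4-|x|^2).$$
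Fix a point and a direction $(h,h_\tau)$, and put
$$a=\frac{\tilde u'[h]-h_\tau}{\tau-\tilde u},\qquad b^2=\frac{\tilde u''[h,h]}{\tau-\tilde u}.$$
Let $e^2$, with $e\ge0$, be the second derivative of the last term of $\Theta$ along $h$. Then $e^2\ge\Gamma^2|h|^2/2$.

The function $-\ln(4-|x|^2)$ is a 1-self-concordant barrier [17]. Together with (6.1), this shows that the directional derivatives of $\Theta$ satisfy
$$\Theta''=a^2+b^2+e^2,\qquad|\Theta'|\le|a|+\Gamma e\le\sqrt{(1+\Gamma^2)\,\Theta''},$$
$$|\Theta'''|\le2|a|^3+3|a|b^2+\sqrt2\,b^2e+2e^3\le9\,(\Theta'')^{3/2}.$$
Therefore
$$\Phi^u(x,\tau)=25\,\Theta(x,\tau)-\ln(5-\tau)$$
is a $(26+25\Gamma^2)$-self-concordant barrier for the bounded set $\{|x|<2,\ \tilde u(x)<\tau<5\}$. Its Hessian is positive definite.

Our family consists of the direct sums $\Phi=\Phi^{u_+}\oplus\Phi^{u_-}$ with $u_\pm\in\mathcal U$, and
$$A(x,\tau_+,\tau_-)=\big((x,\tau_+),(x,\tau_-)\big),\qquad\langle c,(x,\tau_+,\tau_-)\rangle=\tau_++\tau_- .$$
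The parameter is $\vartheta=52+50\Gamma^2\le O(1)\varepsilon^{-16}$.

(i): The feasible set contains the open unit ball centered at $(0,4,4)$. It lies in $\{|x|<2,\ -3<\tau_\pm<5\}$.

(ii): Take the point $x=0$, $\tau_\pm=125/26$. We have $|\tilde u_\pm(0)|\le r$ and $|\tilde u_\pm'(0)|\le1$. At this point, the $x$-gradient of $\Phi(A\,\cdot)$ therefore has norm at most $11$, and each $\tau$-derivative is at most $2r$ in absolute value. The Hessian form is at least $25\Gamma^2|h|^2+5.2^2(h_{\tau_+}^2+h_{\tau_-}^2)$. Hence the decrement is at most
$$\frac{11}{5\Gamma}+\frac{\sqrt2\,(0.1+2r)}{5.2}<0.1.$$

(iii): Let $\rho=\varepsilon^3$. For $|x|\le2$, the radius of $B_x$ exceeds $r$. Thus the germ of $\Phi^u$ at $(x,\tau)$ is determined by $u(0)$ and the restriction of $u$ to $B_x$. For $|x|>2$, this germ is identically $+\infty$.

The gradient of $\Phi^u$ is a diffeomorphism of its bounded domain onto $\mathbf R^{n+1}$. Hence the germ of $(\Phi^u)_*$ at $y$ is determined by the germ of $\Phi^u$ at the point $(x,\tau)$ where the gradient equals $y$. If $\bar u$ agrees with $u$ on $B_0\cup B_x$, then $\Phi^{\bar u}$ has the same germ at this point, and so the same conjugate germ at $y$.

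Since $\Phi_*=(\Phi^{u_+})_*\oplus(\Phi^{u_-})_*$, an iteration is simulated by two $(2K,\rho)$-probes, one for each summand. Let $\hat x$ be the $x$-component of the output. Theorem 3.2, with $2K$ in place of $K$, provides $u_\pm$ and a point $|y_*|\le1$ with $f(\hat x)\ge f(y_*)+2\varepsilon$.

Put $\tilde f=\tilde u_++\tilde u_-$. Then $c_*\le\tilde f(y_*)$, and a feasible output has objective value greater than $\tilde f(\hat x)$. Finally,
$$\tilde f(\hat x)-\tilde f(y_*)\ge2\varepsilon-4r-\varepsilon/2>\varepsilon .\qquad∎$$

## 7. Parallel methods at low accuracy

For parallel local queries, a more direct construction also gives the sharp dependence on the accuracy during the first $\Omega(n/\ln(Kn))$ rounds.

**Theorem 7.1.** *Let $N$ be an integer with $1\le N\le n/(512\ln(4Kn))$. Consider a $K$-parallel method that makes $N-1$ rounds and outputs $\hat x$. Its error $f(\hat x)-\min_{|x|\le1}f(x)$ is*

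(i) *at least $1/(8\sqrt N)$ on some convex 1-Lipschitz function $f$;*

(ii) *at least $2^{-14}N^{-2}$ on some convex function $f$ with 1-Lipschitz gradient.*

**Remark 7.1.** Up to constants, these are the rates of the subgradient and fast gradient methods [16].

Now let $K$ be polynomial in $n$, take the largest admissible $N$, and put $\varepsilon=1/(9\sqrt N)$. By (i), deterministic methods need $\Omega(n/\ln n)$ rounds. The randomized method of [5] needs $\widetilde O(n^{1/3}\varepsilon^{-2/3})=\widetilde O(n^{2/3})$ rounds of polynomially many queries. Thus randomization gives a polynomial advantage in parallel convex optimization.

*Proof of Theorem 7.1.* Regard $\hat x$ as a query made in round $N$, and assume that no round is empty. Put
$$\gamma=N^{-1/2},\qquad\theta=\gamma/8,\qquad\Delta=\theta^2\gamma,\qquad\eta=\Delta/128=2^{-13}\gamma^3 .$$

**Construction.** After the queries of round $j$ have been chosen, let $P_j$ be the orthogonal projector onto $\{v_1,\dots,v_{j-1}\}^\perp$. Draw $v_j$ from this subspace as in CV.IV. For each query $p$ of the round, put $w_p=P_jp$ and introduce the affine function
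$$m_p(x)=-j\Delta+4\big\langle w_p/|w_p|,\,x\big\rangle-2\gamma ,$$
where the linear term is omitted if $w_p=0$. If $|w_p|\le\gamma$, introduce also
$$\ell_p(x)=-j\Delta+\langle v_j,x-p\rangle+\frac{2\langle w_p,x\rangle-|w_p|^2}{2\gamma}.$$
Let $f_j$ be the maximum of all the affine functions introduced in rounds $1,\dots,j$. It is 4-Lipschitz. Answer round $j$ according to $f_j^\eta/4$ in case (i), and according to $\eta f_j^\eta$ in case (ii). Let $y_*=-\gamma\sum_{j\le N}v_j$, which is a unit vector.

**Choice of directions.** Let $w$ be determined before $v_j$ is drawn, and let $c_j,\dots,c_N$ be fixed numbers with $\sum c_l^2\le1$. Repeated use of (2.2), followed by Markov's inequality, gives
$$\Pr\Big\{\sum_{l\ge j}c_l\langle w,v_l\rangle>\theta|w|\Big\}\le e^{-n\theta^2/4}\le(4Kn)^{-2}.$$
For each query $p$, made in round $j$ say, consider the inequalities
$$\langle w_p,y_*\rangle\le\theta|w_p|,\qquad\langle v_j,x-p\rangle\le\theta|P_jx-w_p|,\tag{7.1}$$
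where $x$ ranges over the origin and the queries of earlier rounds. There are at most $2N^2K^2<(4Kn)^2$ such inequalities in all. We fix an outcome for which they all hold.

**Consistency.** Let $x$ be a query of round $i$, and let $p$ be a query of round $j>i$. Put $t=|w_x|$, so that $|P_jx|\le t$. First,
$$m_p(x)\le-j\Delta+4t-2\gamma\le m_x(x)-\Delta .$$
Suppose now that $\ell_p$ is defined. If $t\le\gamma$, then by (7.1),
$$\ell_p(x)\le-j\Delta+\theta|P_jx-w_p|+\frac{t^2-|P_jx-w_p|^2}{2\gamma}\le-j\Delta+\frac\Delta2+\frac{t^2}{2\gamma}\le\ell_x(x)-\frac\Delta2 .$$
If $t>\gamma$, then
$$\ell_p(x)\le-j\Delta+\theta(t+\gamma)+t\le-j\Delta+2t\le m_x(x)-\Delta .$$
Thus every affine function introduced after round $i$ is at most $f_i(x)-\Delta/2$ at $x$. Hence $f_N=f_i$ within distance $\Delta/16$ of $x$. Since $4\eta<\Delta/16$, CV.III shows that $f_N^\eta=f_i^\eta$ near $x$. All the answers are therefore those of $f_N^\eta/4$ in case (i), and of $\eta f_N^\eta$ in case (ii).

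**The error.** Every query $p$ satisfies $f_N(p)\ge-N\Delta=-\gamma/64$. To see this, use $\ell_p(p)$ if $|w_p|\le\gamma$, and $m_p(p)$ otherwise.

On the other hand, (7.1) gives $m_p(y_*)\le4\theta-2\gamma=-1.5\gamma$. When $\ell_p$ is defined, it also gives
$$\ell_p(y_*)\le-\gamma+\theta|w_p|+\frac{2\theta|w_p|-|w_p|^2}{2\gamma}\le-\gamma+\theta\gamma+\frac{\theta^2}{2\gamma}\le-0.85\gamma .$$
By CV.III,
$$f_N^\eta(\hat x)-f_N^\eta(y_*)\ge0.85\gamma-\gamma/64-8\eta\ge\gamma/2.$$
The function $f_N^\eta/4$ is 1-Lipschitz, and $\eta f_N^\eta$ has a 1-Lipschitz gradient. This proves both claims. ∎

## 8. Applications and limitations

### 8.1. Decomposition methods

Proximal splitting methods and regularized decomposition methods alternate between subproblems that each involve only one summand. By the examples in Section 3.1, Theorem 3.2 applies to every deterministic black-box scheme of this kind. The scheme may change its metric freely, retain its whole history, use derivatives of any order, and solve polynomially many strongly convex subproblems exactly between two exchanges of information. For $\varepsilon\le n^{-3}$, it still needs $\Omega(n\ln(1/\varepsilon)/\ln n)$ exchanges in the worst case.

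### 8.2. The number of random bits

Suppose that a method uses $T$ phases of $(K,\varepsilon^3)$-probes and at most $b$ random bits in total. Suppose also that it reaches accuracy $\varepsilon\le n^{-3}$ with positive probability on every instance.

Run it with all $2^b$ seeds simultaneously, and spend two more phases selecting the best output. This gives a $(T+2,\,2^bK,\,\varepsilon^3)$-method. By Theorem 3.2, if $n\ge32\ln(2^{b+2}Kn)$, then
$$T+2>\frac{n\ln(1/\varepsilon)}{200\ln(2^{b+2}Kn)} .$$
In particular, for polynomial $K$ and fixed $0<\delta<1$, a bound of $O(n^{1-\delta}\ln(1/\varepsilon))$ phases requires $\Omega(n^\delta)$ random bits.

### 8.3. What is not proved

The lower bounds do not apply to methods with unrestricted randomness. A factor $O(\ln(Kn))$ remains between Theorem 3.2 and the cutting-plane bound. Corollary 3.3 requires $\varepsilon\le n^{-4}$, whereas (1.2) also covers constant accuracy.

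The barrier parameter in Theorem 6.1 is a large polynomial, so the theorem does not determine the complexity when $\vartheta$ is of order $n^2$ or smaller. Its two blocks also have dimension $n+1$. It therefore says nothing about programs built from many blocks of bounded dimension, such as the geometric and entropy programs of [14] or the problems of [12].
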